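# Minimax Sampling for CUR Decompositions of Noisy Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Columns and rows are chosen by looking only at $\widetilde A=A+E$, where $A$ has rank $k$ and $\|E\|_2\le\varepsilon\sigma_k(A)$. We ask how likely the best selection rule is to give an exact CUR decomposition of $A$. We find the minimax probability exactly, for every rank, noise level and sampling budget. For $\varepsilon<1/2$ it is an explicit product, attained by repeated volume sampling, and at $\varepsilon=1/2$ it drops to zero. In particular, the number of columns required is of order $k+k\log k/\log(1/\varepsilon)$, whatever the size, coherence and condition number of $A$. We also give a sharp bound in terms of principal angles. As an application, we show that nearly the same budget gives relative-error approximations of matrices that are only close to rank $k$.

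## 1. Introduction

A CUR decomposition represents a matrix through some of its own columns and rows, so its factors keep the meaning of the data. If the matrix has rank $k$ and is known exactly, then $k$ columns and $k$ rows suffice, and they are easy to find. Often, however, the choice has to be made from an inexact copy. A coarse simulation may decide which accurate simulations are run, or a noisy survey which measurements are repeated with care.

Hamm and Huang [10] ask whether indices selected from such a copy still give an exact decomposition of the underlying matrix, and they prove two kinds of guarantee. A deterministic method succeeds with $k$ indices if the noise is very small in terms of the rank and the dimensions. Independent sampling tolerates more noise, but it takes at least order $k\log k$ indices in the worst case, even when there is no noise.

These guarantees concern particular methods. This article asks what the noise itself costs: how many indices must *any* method select, and with what probability can it succeed? The question turns out to have an exact answer.

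## 2. Main Results

Given index sets $I$ and $J$, write $C=A(:,J)$, $R=A(I,:)$ and $U=A(I,J)$. For $0\le\varepsilon<1/2$, let
$$\rho=\frac{1-\sqrt{1-4\varepsilon^2}}2,\qquad\text{so that}\qquad \rho(1-\rho)=\varepsilon^2,\quad \varepsilon^2\le\rho\le2\varepsilon^2 .$$
We give short forms of the results here, with pointers to the full statements.

**Theorem 1 (Theorem 4.1).** *Suppose that $tk$ columns and $tk$ rows are selected from knowledge of $\widetilde A=A+E$, where $A$ has rank $k$ and $\|E\|_2\le\varepsilon\sigma_k(A)$. The largest probability of $A=CU^\dagger R$ that can be guaranteed is*
$$(1-\rho^t)^{2k}\quad\text{if }\varepsilon<\tfrac12,\qquad\qquad 0\quad\text{if }\varepsilon\ge\tfrac12 .$$
*An optimal rule takes $t$ independent volume samples from each of the two leading singular subspaces of $\widetilde A$.*

Thus $k$ indices suffice when $\varepsilon\ll k^{-1/2}$, $2k$ suffice when $\varepsilon\ll k^{-1/4}$, and so on. About $k\log_2k$ suffice for every $\varepsilon<1/2$. The same rule does better when the noise disturbs only a few directions.

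**Theorem 2 (Theorem 5.1).** *If the sampled subspace makes principal angles $\theta_1,\dots,\theta_k$ with the row space of $A$, then $t$ volume samples give*
$$\mathbb E[k-\operatorname{rank}C]\le\sum_{i=1}^k\sin^{2t}\theta_i .$$
*For each list of acute angles, no rule selecting $tk$ columns has a better guarantee.*

Finally, the conclusion is stable when the target is only approximately of low rank.

**Theorem 3 (Theorem 6.1).** *Fix $\beta\in(0,1]$. With $1+\beta$ times the minimax number of indices, plus $O(k)$, the selected columns and rows of any fixed matrix $M$ give a CUR approximation of $M$ with error at most $\operatorname{poly}(k)\,\|M-A\|_F$ with high probability.*

The noise $E$ affects the number of indices in Theorem 3, but it does not appear in the error.

### 2.1. Prior Works

The closest results are those of [10, Section 5]. With $N=\max\{m,n\}$, it is shown there that DEIM applied to $\widetilde A$ succeeds when $\varepsilon$ is below $(1+2^k\sqrt{kN/3})^{-1}$. Using the maximal volume bound of [7] in the same proof improves this to order $(kN)^{-1/2}$. Theorem 1 raises the tolerance with $k$ indices to the optimal order $k^{-1/2}$, which requires randomization. The bounds in [10] for independent sampling of $\widetilde A$ are of order $k\log k$ at best. They also depend on the condition number and on the column and row lengths.

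Volume sampling goes back to [5]. For an orthonormal basis it is a projection determinantal process [12, 15], and it was applied to column selection in [1]. It coincides with the adaptive randomized pivoting of Cortinovis and Kressner [2]; see also Epperly [6]. For an inexact basis $Y$, [2, Theorem 2.4] bounds the expected squared error by $(k+1)\|A-AYY^*\|_F^2$. This bound does not vanish when $A$ has rank $k$. The error of the proxy likewise enters the analyses of DEIM with an inexact SVD [18] and of bi-fidelity approximation [11]. The perturbation analysis of [13] takes admissible indices as given. Unions of independent determinantal samples were used to build expanders in [8].

We are not aware of an earlier treatment of the minimax problem. Standard ideas that enter the proofs are credited where they are used.

### 2.2. Layout

Section 3 fixes notation and defines the sampling rule. Sections 4, 5 and 6 contain the full statements of Theorems 1, 2 and 3 and their corollaries. Section 7 compares the methods, and Sections 8–10 contain the proofs.

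## 3. Background

### 3.1. Notations

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, $[n]=\{1,\dots,n\}$, and $\mathrm{Id}$ is an identity matrix. Throughout, $A\in\mathbb K^{m\times n}$ has rank $k\ge1$ and compact SVD $W\Sigma V^*$, and $\mathcal V$ is the range of $V$. The leading $k$ left and right singular vectors of $\widetilde A$ are the columns of $\widetilde W$ and $\widetilde V$. The stable rank of $E$ is $\operatorname{st.rank}(E)=\|E\|_F^2/\|E\|_2^2$.

For a subspace $\mathcal Z\subset\mathbb K^n$ and a set $J\subset[n]$, put
$$\mathcal Z_J=\{z\in\mathcal Z: z_j=0\text{ for all }j\in J\}.$$
Then $k-\operatorname{rank}A(:,J)=\dim\mathcal V_J$.

Let $Y\in\mathbb K^{n\times k}$ have orthonormal columns, and let $\dim\mathcal Z=d\le k$. The principal angles $\theta_1\ge\dots\ge\theta_d$ between $\mathcal Z$ and $Y$ are defined by letting $\sin^2\theta_i$ be the eigenvalues of the compression of $\mathrm{Id}-YY^*$ to $\mathcal Z$. By Cauchy interlacing, passing to a subspace of $\mathcal Z$ does not increase the $i$-th largest angle.

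### 3.2. Characterization of CUR decompositions

**Theorem 3.1 ([9]).** *The following are equivalent: (i) $A=CU^\dagger R$; (ii) $A=CC^\dagger AR^\dagger R$; (iii) $\operatorname{rank}C=\operatorname{rank}R=\operatorname{rank}A$.*

### 3.3. Volume sampling

For $Y\in\mathbb K^{n\times k}$ with orthonormal columns, $\operatorname{Vol}(Y)$ is the distribution that gives each $k$-element set $B\subset[n]$ the probability $|\det Y(B,:)|^2$. One sample costs $O(nk^2)$ operations [2].

Let $\ell=tk+r$ with $t\ge1$ and $0\le r<k$. Draw $B_1,\dots,B_{t+1}$ independently from $\operatorname{Vol}(Y)$, and let $B'$ be a uniformly random $r$-element subset of $B_{t+1}$. We denote by $\operatorname{Vol}_\ell(Y)$ the distribution of
$$J=B_1\cup\dots\cup B_t\cup B',$$
which has at most $\ell$ elements.

## 4. Column and Row Sampling of Noisy Matrices

### 4.1. The minimax probability

A *selection rule with budgets $\ell_1,\ell_2$* assigns to every matrix $\widetilde A$ a distribution on pairs $(I,J)$ with $|I|\le\ell_1$ and $|J|\le\ell_2$. The rule may depend on $k$ and $\varepsilon$, it may correlate $I$ with $J$, and its running time is unrestricted. Define
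$$P_{k,\varepsilon}(\ell_1,\ell_2)=\sup_{\text{rules}}\ \inf_{A,E}\ \mathbb P(A=CU^\dagger R).$$
The infimum is over matrices of all sizes with $\operatorname{rank}A=k$ and $\|E\|_2\le\varepsilon\sigma_k(A)$, and the rule is applied to $A+E$. The value is zero if either budget is below $k$.

For $\ell=tk+r$ as above, put
$$\Phi_\rho(\ell)=(1-\rho^t)^{k-r}(1-\rho^{t+1})^r .$$

**Theorem 4.1.** *Let $\ell_1,\ell_2\ge k$. Then*
$$P_{k,\varepsilon}(\ell_1,\ell_2)=\begin{cases}\Phi_\rho(\ell_1)\,\Phi_\rho(\ell_2),&0\le\varepsilon<1/2,\\ 0,&\varepsilon\ge1/2.\end{cases}$$
*For all $\varepsilon<1/2$ simultaneously, the supremum is attained by drawing $I\sim\operatorname{Vol}_{\ell_1}(\widetilde W)$ and $J\sim\operatorname{Vol}_{\ell_2}(\widetilde V)$ independently.*

The proof is in Section 8. The value is discontinuous at $\varepsilon=1/2$, since $\rho\to1/2$ as $\varepsilon\uparrow1/2$.

### 4.2. Corollaries

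**Corollary 4.2.** *Let $0<\varepsilon<1/2$ and $0<\delta\le1/2$, and let $\ell_*$ be the least $\ell$ with $P_{k,\varepsilon}(\ell,\ell)\ge1-\delta$. Then*
$$\left|\ell_*-k\,\frac{\log(k/\delta)}{\log(1/\rho)}\right|\le2k .$$
*If $\delta$ and $a>0$ are fixed, $1/(2a)$ is not an integer, and $\varepsilon=k^{-a}$, then $\ell_*/k\to\lceil1/(2a)\rceil$ as $k\to\infty$.*

*Proof.* Let $q=1-(1-\delta)^{1/(2k)}$ and $t_*=\lceil\log q/\log\rho\rceil$. Theorem 4.1 gives $(t_*-1)k<\ell_*\le t_*k$. The first claim follows because $\delta/(2k)\le q\le\delta/k$ and $\rho<1/2$.

For the second, let $t=\lceil1/(2a)\rceil$. Then $k\rho^t\to0$, so $\ell_*\le tk$ for large $k$. This settles the case $t=1$. If $t\ge2$, then $k\rho^{t-1}\to\infty$. Hence for each $\gamma\in(0,1)$,
$$\Phi_\rho(\lfloor(t-\gamma)k\rfloor)\le(1-\rho^{t-1})^{\gamma k}\to0.\qquad\square$$

**Remark 4.3.** Neither deterministic selection nor independent sampling can achieve these bounds. Let $\widetilde A$ be the direct sum of $k$ rows of ones, each of length $n/k$. A deterministic choice of $\ell<n$ columns takes at most $\ell/k$ from some block. Setting those columns to zero gives a matrix $A$ on which the choice fails, with $\varepsilon\le\sqrt{\ell/(n-\ell)}$. Independent sampling with replacement needs order $k\log k$ draws already for $A=\mathrm{Id}_k$ and $E=0$, by the coupon collector bound.

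## 5. Stability Based on Principal Angles

The next result makes no assumption on where the sampled subspace comes from.

**Theorem 5.1.** *Let $t\ge1$, let $\theta_1,\dots,\theta_k\in[0,\pi/2)$, and put $\Theta=\sum_i\sin^{2t}\theta_i$.*

*(i) If these are the principal angles between $\mathcal V$ and $Y$, and $J\sim\operatorname{Vol}_{tk}(Y)$, then*
$$\mathbb P(\operatorname{rank}C<k)\le\mathbb E[k-\operatorname{rank}C]\le\Theta .$$

*(ii) Consider any rule that selects at most $tk$ columns from knowledge of $Y$ and the angles. Taking suprema over pairs $(A,Y)$ with these angles,*
$$\sup\mathbb E[k-\operatorname{rank}C]\ge\Theta,\qquad \sup\mathbb P(\operatorname{rank}C<k)\ge1-e^{-\Theta}.$$

The proof is in Section 9. For prescribed angles, the theorem determines the minimax expected loss of rank exactly. It determines the minimax failure probability up to a factor $e/(e-1)$.

One consequence is that the $k$ inside the logarithm can be replaced by the stable rank of the noise.

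**Corollary 5.2.** *Suppose that $\|E\|_2=\varepsilon\sigma_k(A)$ with $0<\varepsilon<1/2$. The rule of Theorem 4.1 with $\ell_1=\ell_2=tk$ satisfies*
$$\mathbb P(A\ne CU^\dagger R)\le2\rho^t\min\{k,\operatorname{st.rank}(E)\}.$$

*Proof.* By Lemma 8.1 below, $\sin^2\theta_i\le\rho\,\sigma_i(E)^2/\|E\|_2^2$ for both the left and the right singular subspaces. Apply Theorem 5.1(i) to $A$ and $A^*$, and then Theorem 3.1. $\square$

## 6. Sampling Guarantees for Approximately Low-Rank Matrices

In practice the matrix of interest is some $M$ close to $A$. For example, $A$ may be the best rank $k$ approximation of $M$, and $\widetilde A$ a much cruder copy. We would like an error governed by $M-A$ rather than by $E$.

**Theorem 6.1.** *There is a universal constant $c$ with the following property. Let $\|E\|_2\le\varepsilon\sigma_k(A)$ with $0<\varepsilon<1/2$, let $0<\delta\le1/8$ and $0<\beta\le1$, and set*
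$$t=\left\lceil(1+\beta)\frac{\log(k/\delta)}{\log(1/\rho)}\right\rceil .$$
*Draw $I\sim\operatorname{Vol}_{tk}(\widetilde W)$ and $J\sim\operatorname{Vol}_{tk}(\widetilde V)$. For each fixed $M\in\mathbb K^{m\times n}$, the matrices $C_M=M(:,J)$ and $R_M=M(I,:)$ satisfy*
$$\|M-C_MC_M^\dagger MR_M^\dagger R_M\|_F\le(k/\delta)^{c\log(2/\beta)}\,\|M-A\|_F$$
*with probability at least $1-4\delta$.*

The proof is in Section 10.

**Remark 6.2.** When $M=A$, a bound of this form with any finite factor forces an exact decomposition. By Corollary 4.2, the budget $tk$ is therefore optimal up to the factor $1+\beta$ and an additive $O(k)$. The error factor is independent of $m$, $n$ and the condition number, but the proof gives a large $c$, and we do not claim that the exponent is sharp.

## 7. Summary of Complexities

In the table, $N=\max\{m,n\}$ and probabilities are worst-case values. Apart from the truncated SVD of $\widetilde A$, sampling $\ell$ columns and rows by our rule costs $O(\ell kN)$ operations.

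| Selection from $\widetilde A$ | Rows and columns | Noise level $\varepsilon$ | Success probability | Ref. |
|---|---|---|---|---|
| DEIM | $k$ | $\lesssim2^{-k}(kN)^{-1/2}$ | $1$ | [10] |
| Maximal volume | $k$ | $\lesssim(kN)^{-1/2}$ | $1$ | [7, 10] |
| Independent draws | $o(k\log k)$ | $0$ | $o(1)$ | Rem. 4.3 |
| One volume sample | $k$ | $\le\sqrt{\delta/(4k)}$ | $\ge1-\delta$ | Thm. 4.1 |
| $t$ volume samples | $tk$ | $<1/2$ | $(1-\rho^t)^{2k}$, optimal | Thm. 4.1 |
| Any rule | independent of $N$ | $\ge1/2$ | $0$ | Thm. 4.1 |

## 8. Proof of Theorem 4.1

### 8.1. Two lemmas

The first lemma is a version for singular subspaces of the $\sin2\theta$ theorem of Davis and Kahan [3]. We prove it because the exact constant matters.

**Lemma 8.1.** *Let $\|E\|_2\le\varepsilon\sigma_k(A)$ with $\varepsilon<1/2$. The principal angles between $\mathcal V$ and $\widetilde V$ satisfy*
$$\sin^2\theta_i\le\frac{\sigma_i(E)^2}{(1-\rho)\sigma_k(A)^2}\le\rho .$$
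*The same holds for the left singular subspaces.*

*Proof.* For $\tau\in[0,1]$, Weyl's inequality gives
$$\sigma_k(A+\tau E)\ge(1-\varepsilon)\sigma_k(A)>\varepsilon\sigma_k(A)\ge\sigma_{k+1}(A+\tau E).$$
So the leading singular subspaces of $A+\tau E$ vary continuously with $\tau$. Let $W_\tau,V_\tau$ be orthonormal bases for them, making angles $\varphi_i(\tau),\theta_i(\tau)$ with $W,V$. Since $W_\tau^*(A+\tau E)(\mathrm{Id}-V_\tau V_\tau^*)=0$,
$$-\tau W_\tau^*E(\mathrm{Id}-V_\tau V_\tau^*)=(W_\tau^*W)\,\Sigma\,V^*(\mathrm{Id}-V_\tau V_\tau^*).$$
Comparing $i$-th singular values gives
$$\sigma_i(E)\ge\cos\varphi_1(\tau)\,\sigma_k(A)\sin\theta_i(\tau).\tag{1}$$
The same inequality holds with $\varphi$ and $\theta$ exchanged.

Thus $\alpha(\tau)=\max\{\varphi_1(\tau),\theta_1(\tau)\}$ satisfies $\sin\alpha\cos\alpha\le\varepsilon<1/2$, and it never equals $\pi/4$. As $\alpha(0)=0$, continuity gives $\alpha(1)<\pi/4$, and hence $\sin^2\alpha(1)\le\rho$. Substituting $\cos^2\varphi_1(1)\ge1-\rho$ in (1) proves the claim. $\square$

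The second lemma describes what a volume sample from one subspace does to another subspace. Its proof uses the viewpoint of [15], in which the minors of $Y$ form a unit vector. We split this vector into orthogonal pieces using the generating function for determinantal counts [12], with $\mathcal Z$ in place of a set of coordinates.

**Lemma 8.2.** *Let $\mathcal Z$ have dimension $d\le k$ and principal angles $\theta_1,\dots,\theta_d$ with $Y$. If $B\sim\operatorname{Vol}(Y)$, then $\dim\mathcal Z_B$ is stochastically dominated by a sum of independent Bernoulli variables with means $\sin^2\theta_i$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal Z$. For $y\in\mathbb C$ and $|B|=k$, put
$$Y_y=(\mathrm{Id}-P)Y+yPY,\qquad \psi_B(y)=\det Y_y(B,:)=\sum_j\psi_{B,j}\,y^j .$$
The columns of $PY$ lie in $\mathcal Z$, so
$$\deg\psi_B\le\operatorname{rank}\,(PY)(B,:)\le d-\dim\mathcal Z_B.\tag{2}$$
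Let $T$ be a sum of independent Bernoulli variables with means $\cos^2\theta_i$. The Cauchy–Binet formula gives
$$\sum_B\overline{\psi_B(x)}\,\psi_B(y)=\det(Y_x^*Y_y)=\prod_{i=1}^d(\sin^2\theta_i+\bar xy\cos^2\theta_i)=\sum_j\mathbb P(T=j)(\bar xy)^j .$$
Comparing coefficients, the vectors $(\psi_{B,j})_B$ for different $j$ are orthogonal, and their squared norms are $\mathbb P(T=j)$.

The probability of $B$ is $|\psi_B(1)|^2$. If $d-\dim\mathcal Z_B\le s$, then $\psi_B(1)=\sum_{j\le s}\psi_{B,j}$ by (2). Therefore
$$\mathbb P(d-\dim\mathcal Z_B\le s)\le\sum_{\text{all }B}\Big|\sum_{j\le s}\psi_{B,j}\Big|^2=\mathbb P(T\le s).\qquad\square$$

### 8.2. The guarantee

Let $\varepsilon<1/2$ and $J\sim\operatorname{Vol}_\ell(\widetilde V)$, with $\ell=tk+r$. Put $D_a=\dim\mathcal V_{B_1\cup\dots\cup B_a}$, so that $D_0=k$. By Lemma 8.1, every principal angle between a subspace of $\mathcal V$ and $\widetilde V$ has squared sine at most $\rho$. Hence, given $B_1,\dots,B_a$, Lemma 8.2 shows that $D_{a+1}$ is dominated by $\operatorname{Bin}(D_a,\rho)$. By induction, $D_t$ is dominated by $\operatorname{Bin}(k,\rho^t)$.

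Now condition on $\mathcal Z=\mathcal V_{B_1\cup\dots\cup B_t}$, of dimension $d$. With probability at least $(1-\rho)^d$ we have $\mathcal Z_{B_{t+1}}=0$. In that case some $d$-element set $B_0\subset B_{t+1}$ already has $\mathcal Z_{B_0}=0$, and $B'$ contains it with probability $\binom rd/\binom kd$. The conditional probability that $\mathcal V_J=0$ is thus at least $(1-\rho)^d\binom rd/\binom kd$. This is nonincreasing in $d$, so
$$\mathbb P(\operatorname{rank}C=k)\ge\sum_{d=0}^r\binom rd\big(\rho^t(1-\rho)\big)^d(1-\rho^t)^{k-d}=\Phi_\rho(\ell).$$
The same argument applies to the rows. Independence and Theorem 3.1 give success probability at least $\Phi_\rho(\ell_1)\Phi_\rho(\ell_2)$.

### 8.3. Optimality

If $\varepsilon=0$, there is nothing more to prove. If $\varepsilon\ge1/2$, take $\widetilde A=\frac12\mathrm{Id}_n$, and let $A$ be the projection onto $k$ uniformly random coordinates. Then $\|E\|_2=1/2$. Any rule succeeds with average probability at most $\binom{\ell_2}k/\binom nk$, which tends to zero as $n\to\infty$.

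Now let $0<\varepsilon<1/2$. We first build one matrix that is close to many rank one matrices with random zero patterns. Fix $p\in(0,\rho)$ and put $s=\sqrt p$ and $c=\sqrt{1-p}$, so that $s<c$ and $cs<\varepsilon$. Let $\eta>0$ be small enough that $(1+\eta)cs\le(1-\eta)\varepsilon$.

Let $Q$ be large and $N=Q^3$. Let $\xi,\xi'\in\{0,1\}^{N\times Q}$ have independent entries, each equal to $0$ with probability $p$. Define $X\in\mathbb R^{N\times(Q+1)}$ by
$$X(i,0)=\frac1{\sqrt N},\qquad X(i,\omega)=\frac{\xi(i,\omega)-c^2}{cs\sqrt N}\quad(\omega\in[Q]),$$
and define $X'$ from $\xi'$ in the same way. For large $Q$ we can fix an outcome with the following two properties.

(a) $\|X^TX-\mathrm{Id}\|_2\le\eta$ and $\|X'^TX'-\mathrm{Id}\|_2\le\eta$.

(b) For all $I_0,J_0\subset[N]$ with $|I_0|\le\ell_1$ and $|J_0|\le\ell_2$, the fraction of $\omega\in[Q]$ for which $\xi(I_0,\omega)\neq0$ and $\xi'(J_0,\omega)\ne0$ is at most $(1-p^{|I_0|})(1-p^{|J_0|})+\eta$.

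Indeed, the rows of $\sqrt NX$ are independent and isotropic with bounded entries, so $\mathbb E\|X^TX-\mathrm{Id}\|_F^2=O_p(Q^2/N)\to0$. By Hoeffding's inequality, (b) fails with probability at most $(N+1)^{\ell_1+\ell_2}e^{-2\eta^2Q}\to0$.

Put $g_\omega=ce_0+se_\omega$ and $\Lambda=\operatorname{diag}(c^2,s^2,\dots,s^2)$, and define
$$G=X\Lambda X'^T,\qquad A_\omega=Xg_\omega g_\omega^TX'^T=\frac{\xi(:,\omega)\,\xi'(:,\omega)^T}{c^2N}.$$
The matrix $\Lambda-g_\omega g_\omega^T$ is the direct sum of $\begin{pmatrix}0&-cs\\-cs&0\end{pmatrix}$ and $s^2\,\mathrm{Id}$, so it has norm $cs$. By (a),
$$\|G-A_\omega\|_2\le(1+\eta)cs,\qquad\sigma_1(A_\omega)\ge1-\eta .$$

Take $\widetilde A=G\oplus\dots\oplus G$ with $k$ blocks, and $A=A_{\omega_1}\oplus\dots\oplus A_{\omega_k}$ with $\omega_1,\dots,\omega_k$ independent and uniform. Every such $A$ has rank $k$ and satisfies $\|\widetilde A-A\|_2\le\varepsilon\sigma_k(A)$.

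The output $(I,J)$ of a rule is independent of the $\omega_b$. Suppose that it has $u_b$ rows and $v_b$ columns in block $b$. Success requires a nonzero row and a nonzero column from every block. By (b), its conditional probability is at most
$$\prod_{b=1}^k(1-p^{u_b})\prod_{b=1}^k(1-p^{v_b})+k\eta .$$
The function $u\mapsto1-p^u$ is increasing and log-concave. Each product is therefore largest when the whole budget is divided as evenly as possible. So some $A$ has success probability at most $\Phi_p(\ell_1)\Phi_p(\ell_2)+k\eta$. Letting $\eta\to0$ and then $p\uparrow\rho$ completes the proof. $\square$

## 9. Proof of Theorem 5.1

Write $s_i=\sin^2\theta_i$, in nonincreasing order.

**Part (i).** We need to control which subspace of $\mathcal V$ survives each round. For this we use the standard Harder–Narasimhan flag. Its analogue for matroids, the principal partition, is applied to random sampling in [17].

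For $\mathcal Z\subset\mathcal V$ and $t\ge0$, let $\nu_t(\mathcal Z)=\mathbb E\dim\mathcal Z_{B_1\cup\dots\cup B_t}$, and write $\nu=\nu_1$. Lemma 8.2 and interlacing give
$$\nu(\mathcal Z)\le s_1+\dots+s_{\dim\mathcal Z}.\tag{3}$$
Since $\mathcal Z_B=\mathcal Z\cap\mathcal V_B$, the function $\nu$ is monotone, takes finitely many values, and is supermodular:
$$\nu(\mathcal Z)+\nu(\mathcal Z')\le\nu(\mathcal Z+\mathcal Z')+\nu(\mathcal Z\cap\mathcal Z').$$

Start with $\mathcal F_0=0$. Until $\mathcal F_h=\mathcal V$ is reached, choose $\mathcal F_a\supsetneq\mathcal F_{a-1}$ to maximize
$$\mu_a=\frac{\nu(\mathcal F_a)-\nu(\mathcal F_{a-1})}{d_a},\qquad d_a=\dim\mathcal F_a-\dim\mathcal F_{a-1}.$$
Maximality gives $\mu_1\ge\dots\ge\mu_h\ge\mu_{h+1}:=0$. For any $\mathcal Z\subset\mathcal V$, supermodularity and maximality give
$$\begin{aligned}\nu(\mathcal Z\cap\mathcal F_a)-\nu(\mathcal Z\cap\mathcal F_{a-1})&\le\nu\big((\mathcal Z\cap\mathcal F_a)+\mathcal F_{a-1}\big)-\nu(\mathcal F_{a-1})\\&\le\mu_a\big(\dim(\mathcal Z\cap\mathcal F_a)-\dim(\mathcal Z\cap\mathcal F_{a-1})\big).\end{aligned}$$
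Summing over $a$,
$$\nu(\mathcal Z)\le\sum_{a=1}^h(\mu_a-\mu_{a+1})\dim(\mathcal Z\cap\mathcal F_a).\tag{4}$$

We claim that $\nu_t(\mathcal F_b)\le\sum_{j\le b}d_j\mu_j^t$ for all $b$ and $t$. This is an equality for $t=0$. For the inductive step, apply (4) to $\mathcal Z=(\mathcal F_b)_{B_1\cup\dots\cup B_t}$ and take expectations:
$$\nu_{t+1}(\mathcal F_b)\le\sum_a(\mu_a-\mu_{a+1})\,\nu_t(\mathcal F_{\min\{a,b\}})\le\sum_{j\le b}d_j\mu_j^{t+1}.$$

Let $x\in\mathbb R^k$ list each $\mu_a$ with multiplicity $d_a$. Its partial sum at the index $\dim\mathcal F_b$ is $\nu(\mathcal F_b)$, which by (3) is at most the corresponding partial sum of $s$. Between these indices the partial sums of $x$ are linear, and those of $s$ are concave. Thus $x$ is weakly majorized by $s$, which implies $\sum f(x_i)\le\sum f(s_i)$ for every increasing convex $f$ [16]. We conclude that $\nu_t(\mathcal V)\le\sum_ix_i^t\le\Theta$.

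**Part (ii).** Let $N$ be large and $u=N^{-1/2}(1,\dots,1)^T\in\mathbb R^N$. Choose unit vectors $v_i$ with $u^Tv_i=\cos\theta_i$ and with at least $\lfloor Ns_i\rfloor$ zero entries. This is possible because, for unit vectors supported on $N-\lfloor Ns_i\rfloor\ge2$ given coordinates, the inner product with $u$ takes every value in $[0,\sqrt{1-\lfloor Ns_i\rfloor/N}]$.

Let $Y=u\oplus\dots\oplus u$ with $k$ blocks, and let $\pi$ be a uniform permutation of $[k]$. Let $V$ be block diagonal, with $b$-th block obtained by shuffling the entries of $v_{\pi(b)}$ uniformly and independently. Then $A=V^*$ has the prescribed angles with $Y$.

Fix $J$ with $a_b$ indices in block $b$, where $\sum_ba_b\le tk$. The loss of rank is the number of blocks in which only zero columns are selected. Given $\pi$, these events are independent and have probabilities at least $s_{\pi(b)}^{a_b}-o(1)$ as $N\to\infty$, with the convention $0^0=1$. By the AM–GM inequality,
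$$\sum_b\mathbb E\,s_{\pi(b)}^{a_b}=\sum_i\frac1k\sum_bs_i^{a_b}\ge\sum_is_i^t=\Theta .$$
This proves the first bound.

A uniformly permuted list of numbers is negatively associated [14]. In particular, the expectation of a product of nonnegative nonincreasing functions of distinct entries is at most the product of their expectations. Up to $o(1)$, the probability of full rank is therefore at most
$$\mathbb E\prod_b\big(1-s_{\pi(b)}^{a_b}\big)\le\prod_b\big(1-\mathbb E\,s_{\pi(b)}^{a_b}\big)\le e^{-\Theta}.$$
The error terms are uniform in $J$, so both bounds hold for randomized rules. $\square$

## 10. Proof of Theorem 6.1

We prove quantitative versions of the steps in Section 8.2, counting small singular values in place of zero ones. Let $Y=\widetilde V$ and fix $0<\eta\le1/2$. For $B\sim\operatorname{Vol}(Y)$, put
$$\Omega=Y(B,:)^{-1}\,\mathrm{Id}_n(B,:)\in\mathbb K^{k\times n},\qquad\text{so that }\Omega Y=\mathrm{Id}_k .$$
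The case $j=1$ of the following lemma is essentially the second moment bound of [2, 4].

**Lemma 10.1.** *If $L\in\mathbb C^{k\times j}$ has orthonormal columns and $F\in\mathbb C^{n\times j}$, then*
$$\mathbb E|\det(L^*\Omega F)|^2\le\prod_{i=1}^j\|F(:,i)\|_2^2 .$$

*Proof.* Complete $L$ to a unitary matrix $[L\ L']$, and let $F'=[F\ \ YL']$. The matrix $[L\ L']^*\Omega F'$ is block triangular with diagonal blocks $L^*\Omega F$ and $\mathrm{Id}$. Hence
$$|\det(L^*\Omega F)|=|\det F'(B,:)|\,/\,|\det Y(B,:)| .$$
By Cauchy–Binet, the expectation is at most $\det(F'^*F')$. Hadamard's inequality finishes the proof. $\square$

**Lemma 10.2.** *Let $Z$ be an $n\times d$ matrix whose columns are orthonormal and lie in $\mathcal V$. There is a deterministic $k\times d$ matrix $L$ with orthonormal columns such that the number $D$ of singular values of $X=L^*\Omega Z$ not exceeding $\eta^4$ satisfies*
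$$\mathbb ED\le\big(\rho+\tfrac{17}4\eta\big)d .$$

*Proof.* Multiplying $Z$ on the right by a unitary matrix does not change $D$. By the SVD we may therefore assume that $Y^*Z=L\Gamma$, where $L$ has orthonormal columns and $\Gamma=\operatorname{diag}(\gamma_i)$. Lemma 8.1 gives $1-\rho\le\gamma_i^2\le1$.

For $y\in\mathbb C$ with $|y|=e^{-\eta}$, let $F_y=YL+(y-1)Z\Gamma$. Then $L^*\Omega F_y=\mathrm{Id}+(y-1)X\Gamma$, and
$$\|F_y(:,i)\|_2^2=1-\gamma_i^2+|y|^2\gamma_i^2\le\kappa:=\rho+(1-\rho)e^{-2\eta}.$$
We have $\kappa\ge1/4$, and Hoeffding's lemma gives $\log\kappa\le-2(1-\rho)\eta+\eta^2/2$.

Truncate the SVD of $X$ to write $X=X_0+\Delta$, with $\operatorname{rank}X_0=d-D$ and $\|\Delta\|_2\le\eta^4$. The polynomial
$$g(y)=\det\big(\mathrm{Id}+(y-1)X_0\Gamma\big)=\det\big(L^*\Omega F_y-(y-1)\Delta\Gamma\big)$$
has degree at most $d-D$, and $g(1)=1$.

Expand the last determinant into products of a $j\times j$ minor of $(y-1)\Delta\Gamma$ and the complementary minor of $L^*\Omega F_y$. For each $j$ there are $\binom dj^2$ products. When $|y|=e^{-\eta}$, the first factor is at most $(2\eta^4)^j$ in modulus. By Lemma 10.1, the second has $L^2$ norm at most $\kappa^{(d-j)/2}\le2^j\kappa^{d/2}$. Minkowski's inequality gives
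$$(\mathbb E|g(y)|^2)^{1/2}\le\kappa^{d/2}\sum_j\binom dj^2(2\eta^2)^{2j}\le\kappa^{d/2}(1+2\eta^2)^{2d}.$$
By Jensen's inequality,
$$\mathbb E\log|g(y)|\le d\big(-(1-\rho)\eta+\tfrac{17}4\eta^2\big)\qquad\text{for }|y|=e^{-\eta}.\tag{5}$$

A polynomial that equals $1$ at $y=1$ and is this small on a nearby circle must have large degree, by the usual Bernstein–Walsh argument. Indeed, $h(\zeta)=\zeta^{d-D}g(e^{-\eta}/\zeta)$ is a polynomial, so $\log|h|$ is subharmonic. If $\mu$ is the Poisson measure on the unit circle for the point $e^{-\eta}$, then
$$-(d-D)\eta=\log|h(e^{-\eta})|\le\int\log|g(e^{-\eta}/\zeta)|\,d\mu(\zeta).$$
Taking expectations and using (5) proves the lemma. $\square$

For a positive semidefinite $k\times k$ matrix $S$ with eigenvalues $\lambda_i$, and for $w>0$, define
$$\mathcal N(S,w)=\sum_{i=1}^k\frac w{\max\{w,\lambda_i\}}.$$
This quantity takes the place of the dimension of the kernel.

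**Lemma 10.3.** *Fix $S\succeq0$ and $0<w\le1$, and let $S'=S+(\Omega V)^*\Omega V$. Then*
$$\mathbb E\,\mathcal N(S',\eta^{12}w)\le(\rho+7\eta)\,\mathcal N(S,w).$$

*Proof.* Write $\mathcal N=\mathcal N(S,w)$. Let $[Q_0\ Q_1]$ be a unitary matrix of eigenvectors of $S$, where $Q_0$ corresponds to the $d$ eigenvalues that are at most $w$. Let $\Lambda$ be the diagonal matrix of the other eigenvalues. Take $L$ from Lemma 10.2 for $Z=VQ_0$, and put
$$X=L^*\Omega VQ_0,\qquad H=\sqrt w\,L^*\Omega VQ_1\Lambda^{-1/2}.$$
Empty blocks are allowed. Let $D_1$ count the singular values of $X$ that are at most $\eta^4$, and let $D_2$ count those of $H$ that exceed $1/\eta$.

Since $d\le\mathcal N$, Lemma 10.2 gives $\mathbb ED_1\le(\rho+\frac{17}4\eta)\mathcal N$. The squared column norms of $\sqrt w\,VQ_1\Lambda^{-1/2}$ sum to $\mathcal N-d$. Expanding in squared minors of $H$ and using Lemma 10.1,
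$$\mathbb E\,2^{D_2}\le\mathbb E\det(\mathrm{Id}+\eta^2HH^*)\le\sum_j\eta^{2j}\,\frac{d^j}{j!}\,\frac{(\mathcal N-d)^j}{j!}\le e^{\eta\mathcal N}.$$
Hence $\mathbb ED_2\le\frac32\eta\mathcal N$.

Write a vector as $v=Q_0a+\sqrt w\,Q_1\Lambda^{-1/2}b$, and set $q^2=\|b\|_2^2+\|Xa+Hb\|_2^2$. Then $\|v\|_2^2\le\|a\|_2^2+\|b\|_2^2$, and since $w\le1$,
$$v^*S'v\ge w\|b\|_2^2+\|L^*\Omega Vv\|_2^2\ge wq^2 .$$
On a subspace of codimension $D_1+D_2$ we have both $\|Xa\|_2\ge\eta^4\|a\|_2$ and $\|Hb\|_2\le\|b\|_2/\eta$. On that subspace,
$$\|a\|_2\le\eta^{-4}\big(\|Xa+Hb\|_2+\eta^{-1}\|b\|_2\big),$$
and so $\|v\|_2^2\le(1+\eta^{-8}+\eta^{-10})q^2\le\eta^{-11}q^2$.

By the Courant–Fischer theorem, all but at most $D_1+D_2$ eigenvalues of $S'$ are at least $\eta^{11}w$. Since $S'\succeq S$, these eigenvalues satisfy $\lambda_i(S')\ge\eta^{11}\max\{w,\lambda_i(S)\}$, with both spectra in the same order. Therefore
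$$\mathcal N(S',\eta^{12}w)\le D_1+D_2+\eta\mathcal N ,$$
and taking expectations proves the lemma. $\square$

**Proof of Theorem 6.1.** Let $q=(\delta/k)^{1/t}$. The choice of $t$ gives $\rho\le q^{1+\beta}$. Since $\rho<1/2$, it also gives $t\le3\log_2(k/\delta)$. Thus $q\le2^{-1/3}$ and $q^\beta\le1-\beta/5$. Taking $\eta=\beta q/35$, we obtain
$$\rho+7\eta\le q,\qquad\eta^{-t}\le(k/\delta)^{1+3\log_2(35/\beta)}.\tag{6}$$

Let $\Psi\in\mathbb K^{tk\times n}$ be formed by stacking the matrices $\Omega$ for $B_1,\dots,B_t$. Apply Lemma 10.3 once for each round, starting from $S=0$ and $w=1$. This gives
$$\mathbb E\,\mathcal N\big((\Psi V)^*\Psi V,\eta^{12t}\big)\le kq^t=\delta .$$
Hence $\sigma_k(\Psi V)>\eta^{6t}$ with probability at least $1-\delta$.

Put $F=M-A$. Lemma 10.1 with $j=1$ gives $\mathbb E\|\Psi F^*\|_F^2\le tk\|F\|_F^2$. So $\|\Psi F^*\|_F\le\sqrt{tk/\delta}\,\|F\|_F$ with probability at least $1-\delta$.

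Suppose that both events occur, and let $\Pi=\big(V(\Psi V)^\dagger\Psi\big)^*$. Then $A\Pi=A$. The rows of $\Pi$ outside $J$ vanish, so the columns of $M\Pi$ lie in the range of $C_M$. It follows that
$$\|M-C_MC_M^\dagger M\|_F\le\|M-M\Pi\|_F=\|F-F\Pi\|_F\le\big(1+\eta^{-6t}\sqrt{tk/\delta}\big)\|F\|_F .$$
The same bound holds for $\|M-MR_M^\dagger R_M\|_F$ with probability at least $1-2\delta$. The CUR error is at most the sum of these two errors, and (6) gives the stated factor. $\square$
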